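\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}

\title{Sharp Worst-case Order of the Surplus Gain for Distributed Second-order Multi-Agent Optimization over Fixed Unbalanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Surplus-based algorithms on unbalanced digraphs contain a gain that must be sufficiently small, and the standard explicit bound on it is exponentially small in the number $n$ of agents. This paper determines the worst-case order of the admissible gain on fixed strongly connected networks. If the two weight matrices have mixing time $\tau$ and diagonal entries at least $\sigma$, every gain up to $\sigma/(100n\tau)$ is admissible, whatever the Perron vectors are. Over networks with $\sigma\ge1/2$, the order $1/(n\tau)$ cannot be improved. More generally, Push--Pull gradient tracking converges for convex objectives with $\ell_i$-Lipschitz gradients, provided that their sum has a minimizer and the stepsize is at most $\sigma/(100\tau\sum_i\ell_i)$. The proof rests on a new resolvent inequality for stochastic matrices. It is also shown that, with uniform weights, some digraphs of degree two require an exponentially small gain, and that the bound has no analogue for switching networks with arbitrarily small edge weights.
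\end{abstract}
\end{frontmatter}

\section{Introduction}

Distributed optimization asks a group of agents to minimize a sum of private objectives by local communication. The subgradient method of \cite{NO09} does this with doubly stochastic weights. On an unbalanced digraph, the weights that agents can choose locally are only row stochastic or only column stochastic. One remedy is push-sum \cite{NO15}. Another is the linear surplus scheme of Cai and Ishii \cite{CI12}, in which each agent records the change of its state in an auxiliary variable and feeds this variable back with a gain $\epsilon$. The scheme was combined with gradient steps in \cite{Xi17} and was adapted to delays in \cite{Zareh} and to limited bandwidth in \cite{Quant}. Mo, Hu, Yu and Ren \cite{Mo} extended it to second-order agents whose gradients need not be bounded.

These works depend on $\epsilon$ being small enough. For general digraphs, the explicit bound of \cite{CI12} is
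\begin{equation}\label{old}
\epsilon<\Big(\frac{\delta}{20+8n}\Big)^{n},
\end{equation}
where $\delta$ is the smaller absolute spectral gap of the two weight matrices. Better bounds are given there for undirected graphs and cycles with particular weights. The same question arises for the stepsize of AB/Push--Pull gradient tracking \cite{XK18,Pu21}, which contains the surplus scheme as a special case. The bounds of \cite{XK18,Pu21} involve contraction factors in specially constructed norms, the equivalence constants of these norms and the strong convexity modulus. Later work treats stochastic nonconvex objectives \cite{Liang,You}, and sharper estimates are known for symmetric weights \cite{KLS}. To our knowledge, the true worst-case order of the gain on digraphs has not been determined.

This paper determines that order in terms of $n$ and the mixing time $\tau$, for diagonal entries bounded below by a constant $\sigma$. There are three contributions.

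First, in comparison with \cite{CI12,Xi17,Mo}, the admissible gain on a fixed strongly connected network is raised to $\sigma/(100n\tau)$ (Theorem~\ref{t2}). In the parameters of (\ref{old}), it suffices that $\epsilon\le\sigma\delta/(600n^2\ln(6/\delta))$. This makes the second-order algorithm of \cite{Mo} explicit, under the hypotheses of that paper on the objectives and stepsizes (Theorem~\ref{t3}).

Second, in comparison with \cite{XK18,Pu21}, gradient tracking is shown to converge for every stepsize up to $\sigma/(100\tau\sum_i\ell_i)$, for convex objectives with $\ell_i$-Lipschitz gradients whose sum has a minimizer (Theorem~\ref{t1}). Neither the Perron vectors nor a condition number enters this bound. Estimating the two weight matrices separately gives $\tau^2$ in place of $\tau$, and Lemma~\ref{key} removes that loss.

Third, matching negative results are proved. The order $1/(n\tau)$ is attained for all large $\tau$ and all $n\ge12$ divisible by six (Theorem~\ref{t4}). With uniform weights, no gain that is polynomial in $1/n$ works on all digraphs, even when all degrees are at most two (Theorem~\ref{t5}). For switching networks, which \cite{Mo} leaves to future work, no gain depending only on $n$, $\sigma$ and the mixing rate works (Theorem~\ref{t6}).

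\section{Preliminaries and Problem Statement}

Let $\mathcal G=(V,E)$ be a digraph on $V=\{1,\dots,n\}$, $n\ge2$, where $(j,i)\in E$ means that $j$ sends to $i$. Let $A=[a_{ij}]$ be row stochastic and $B=[b_{ij}]$ column stochastic. For $i\ne j$, the entries $a_{ij}$ and $b_{ij}$ are positive exactly when $(j,i)\in E$. The smallest diagonal entry of $A$ and $B$ is denoted by $\sigma$ and is assumed positive. The \emph{uniform weights} are
\[
a_{ii}=b_{ii}=\frac12,\qquad a_{ij}=\frac1{2\deg^{\rm in}(i)},\qquad b_{ij}=\frac1{2\deg^{\rm out}(j)}\quad\text{for }(j,i)\in E .
\]
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

If $\mathcal G$ is strongly connected, there are positive probability vectors $p,v$ with $p^TA=p^T$ and $Bv=v$. Let $(P,\Pi)$ stand for either $(A,\one p^T)$ or $(B^T,\one v^T)$. The \emph{mixing time} $\tau$ is the least $k\ge1$ such that $\|P^k-\Pi\|_\infty\le1/2$ for both pairs \cite{LP}. Since $(P^k-\Pi)(P^\tau-\Pi)=P^{k+\tau}-\Pi$,
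\begin{equation}\label{mix}
\|P^k-\Pi\|_\infty\le2^{1-\lfloor k/\tau\rfloor},\qquad k\ge0 .
\end{equation}

Agent $i$ has position $r_i$, velocity $q_i$ and input $u_i$ in $\mathbf R^s$, with
\begin{equation}\label{plant}
r_i(k+1)=r_i(k)+Tq_i(k),\qquad q_i(k+1)=q_i(k)+Tu_i(k).
\end{equation}
It knows only its own convex differentiable function $f_i$. The agents should come to rest at a common minimizer of $f=\sum_if_i$. The set of minimizers is $X$ and the minimum is $f^*$. Local vectors are stacked as rows, so that $n\times n$ matrices act from the left.

\section{Algorithm Design}

Following \cite{Mo}, put $x_i=r_i+q_i$ and apply
\[
u_i=-q_i+\frac1T\Big[\sum_ja_{ij}(x_j-x_i)+\epsilon y_i\Big].
\]
Our $a_{ij}$ and $\epsilon$ are $T$ times those of \cite{Mo}. Then (\ref{plant}) becomes
\begin{equation}\label{xr}
x(k+1)=Ax(k)+\epsilon y(k),\qquad r(k+1)=(1-T)r(k)+Tx(k).
\end{equation}
We consider two updates of the surplus $y_i$.

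\emph{Algorithm I} is that of \cite{Mo}:
\[
y_i(k+1)=\sum_jb_{ij}y_j(k)-[x_i(k+1)-x_i(k)]-\alpha_kTd_i(k).
\]
Here $w_i(k)=x_i(k)+\sum_jb_{ij}y_j(k)$, and $d_i(k)=\nabla f_i(w_i(k))$ if this vector has norm at most $\alpha_k^{-1/4}$, while $d_i(k)=0$ otherwise. With $Z=\binom xy$,
\begin{equation}\label{closed}
Z(k+1)=MZ(k)-\alpha_kT\binom0{d(k)},\qquad
M=\begin{bmatrix}A&\epsilon I\\ I-A&B-\epsilon I\end{bmatrix}.
\end{equation}
This $M$ is the surplus matrix of \cite{CI12}. We call $\epsilon$ \emph{admissible} if
\[
M^k\to M_\infty=\frac1n\begin{bmatrix}\one\one^T&\one\one^T\\0&0\end{bmatrix}.
\]

\emph{Algorithm II} is gradient tracking \cite{XK18,Pu21}, in the form in which only $x$ and $y$ are mixed. It starts from $y_i(0)=-\nabla f_i(x_i(0))$ and sets
\[
y_i(k+1)=\sum_jb_{ij}y_j(k)-[\nabla f_i(x_i(k+1))-\nabla f_i(x_i(k))].
\]

\begin{remark}\label{special}\rm
For $f_i(x)=\frac12\|x-c_i\|^2$, Algorithm II is exactly $Z(k+1)=MZ(k)$. The choice $c_i=x_i(0)+y_i(0)$ covers every initial state.
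\end{remark}

\begin{assumption}\label{a1}\rm
The digraph is fixed and strongly connected, and $0<T<2$.
\end{assumption}

\begin{remark}\label{rest}\rm
Since $|1-T|<1$, (\ref{xr}) shows that $x_i(k)\to x^*$ implies $r_i(k)\to x^*$ and $q_i(k)\to0$.
\end{remark}

The next assumption is used for Algorithm I and the last one for Algorithm II. Neither requires bounded gradients.

\begin{assumption}\label{a2}\rm
Each $f_i$ has a nonempty bounded set of minimizers. The stepsizes are positive, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{assumption}\label{a3}\rm
Each $\nabla f_i$ is $\ell_i$-Lipschitz with $\ell_i>0$, and $X\ne\emptyset$. We put $\ell=\sum_i\ell_i$.
\end{assumption}

\section{Convergence Analysis}

We begin with the inequality on which the sharp order depends.

\begin{lemma}\label{key}\rm
Let $P$ be row stochastic with diagonal entries at least $\sigma>0$. Let $|z|=1$, let $g$ be a complex row vector, and put $b=g(zI-P)$. Then
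\[
|z-1|\,\|g\|^2\le(1+1/\sigma)\,\|g\|_1\|b\|_1 .
\]
\end{lemma}
{\bf Proof.} Write $z=e^{\mathrm i\theta}$. The matrix $P-\sigma I$ is nonnegative with row sums $1-\sigma$, and $g(P-\sigma I)=(z-\sigma)g-b$. Hence $(|z-\sigma|-(1-\sigma))\|g\|_1\le\|b\|_1$. Since $|z-\sigma|^2-(1-\sigma)^2=2\sigma(1-\cos\theta)$ and $|z-\sigma|+1-\sigma\le2$, we get
\begin{equation}\label{per}
\sigma(1-\cos\theta)\|g\|_1\le\|b\|_1 .
\end{equation}

Put $c_{jl}=\bar g_jg_l$. For each $j$, multiplication by $P$ maps the real row vector $\im(\bar g_jg)$ to $\im(z\bar g_jg)-\im(\bar g_jb)$, and it does not increase the norm $\|\cdot\|_1$. Summing over $j$ gives
\begin{equation}\label{area}
\sum_{j,l}|\im(zc_{jl})|\le\sum_{j\ne l}|\im c_{jl}|+\|g\|_1\|b\|_1 .
\end{equation}
The diagonal terms on the left add up to $|\sin\theta|\,\|g\|^2$. For $j\ne l$ we have $c_{lj}=\bar c_{jl}$, so $\im(zc_{jl})-\im(zc_{lj})=2\cos\theta\,\im c_{jl}$. The off-diagonal terms on the left therefore add up to at least $\cos\theta\sum_{j\ne l}|\im c_{jl}|$. It follows that
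\[
|\sin\theta|\,\|g\|^2\le(1-\cos\theta)\sum_{j\ne l}|g_j||g_l|+\|g\|_1\|b\|_1 .
\]
Add $(1-\cos\theta)\|g\|^2$ to both sides and use $|z-1|\le|\sin\theta|+1-\cos\theta$. This gives
\[
|z-1|\,\|g\|^2\le(1-\cos\theta)\|g\|_1^2+\|g\|_1\|b\|_1,
\]
and (\ref{per}) completes the proof. \hfill$\square$

\begin{remark}\rm
The polygon $\sum_j[0,g_j]\subset\mathbf C$ is almost invariant under the rotation $z$, and (\ref{area}) measures how far its corners stick out after rotating. Invariant polygons were used by Dmitriev and Dynkin \cite{DD} to locate the eigenvalues of stochastic matrices. Lemma~\ref{key} is a resolvent version of that idea, and it does not involve $n$.
\end{remark}

\begin{lemma}\label{transfer}\rm
Under Assumption \ref{a1},
\begin{equation}\label{split}
(z-1)(zI-A)^{-1}(zI-B)^{-1}=\frac{p^Tv}{z-1}\one\one^T+\mathcal E(z),
\end{equation}
where $\mathcal E(z)=\sum_{k\ge1}\mathcal E_kz^{-k}$. If $1-\frac1{8\tau}\le\rho\le1$, this series converges absolutely on $|z|=\rho$, and every entry of $\mathcal E(z)$ has modulus at most $53\tau/\sigma$ there.
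\end{lemma}
{\bf Proof.} For either pair $(P,\Pi)$ let $R(z)=\sum_{k\ge0}z^{-k-1}(P^k-\Pi)$. Then $(zI-P)^{-1}=\Pi/(z-1)+R(z)$ and $R(z)(zI-P)=I-\Pi$. Let $|z|=\rho$. Since $\rho^\tau\ge7/8$, (\ref{mix}) gives
\[
\|R(z)\|_\infty\le\sum_{m\ge0}\tau\,2^{1-m}(8/7)^{m+1}\le6\tau .
\]
Let $g$ be a row of $R(z)$ and put $z'=z/\rho$. Then $\|g(z'I-P)\|_1\le2+6\tau(1-\rho)\le3$. Lemma~\ref{key} at $z'$ yields
\begin{equation}\label{row}
|z-1|\,\|g\|^2\le18\tau(1+1/\sigma)+(1-\rho)(6\tau)^2\le41\tau/\sigma .
\end{equation}

Let $R_A$ be $R$ for $P=A$, and let $R_B$ be the transpose of $R$ for $P=B^T$. Multiplying the two resolvents gives (\ref{split}) with
\[
\mathcal E=\one p^TR_B+R_Av\one^T+(z-1)R_AR_B .
\]
The entries of the first two terms are at most $6\tau$ each in modulus. Those of the third are at most $41\tau/\sigma$, by (\ref{row}) and the Cauchy--Schwarz inequality. \hfill$\square$

\begin{theorem}\label{t1}\rm
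Let Assumptions \ref{a1} and \ref{a3} hold, and let
\[
0<\epsilon\le\frac{\sigma}{100\,\ell\,\tau}.
\]
Under Algorithm II, all positions converge to one point $x^*\in X$ and all velocities converge to zero. If $f$ is $\mu$-strongly convex, then $\|x_i(k)-x^*\|+\|y_i(k)\|=O(\rho^k)$ with $\rho=(1-\epsilon\mu\,p^Tv)^{1/2}$.
\end{theorem}
{\bf Proof.} Take $\mu=0$ and $\rho=1$ if $f$ is only convex. Put $\eta=\epsilon p^Tv$. Since $\mu\le\ell$ and $\eta\ell\le1/(100\tau)$, this $\rho$ is allowed in Lemma~\ref{transfer}.

\emph{Step 1: separation of the common motion.} Fix $x^*\in X$. Put $g_i(k)=\nabla f_i(x_i(k))-\nabla f_i(x^*)$ and $\tilde y=y+g$. Then
\[
\tilde y(k+1)=B\tilde y(k)+(I-B)g(k),\qquad\one^T\tilde y(0)=0 .
\]
For formal series $\hat g=\sum_kg(k)z^{-k}$, this and (\ref{xr}) give
\[
\hat x=\hat x^0-\epsilon(z-1)(zI-A)^{-1}(zI-B)^{-1}\hat g,
\]
where $x^0(0)=x(0)$ and $x^0(k+1)=Ax^0(k)+\epsilon B^k\tilde y(0)$. By (\ref{mix}), there is $\xi_0\in\mathbf R^s$ such that $e_i^0(k)=x_i^0(k)-\xi_0=O((k+1)2^{-k/\tau})$ for all $i$. Define
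\[
\xi(0)=\xi_0,\qquad\xi(k+1)=\xi(k)-\eta\sum_ig_i(k),\qquad e_i(k)=x_i(k)-\xi(k).
\]
Then (\ref{split}) says that $e(k)=e^0(k)-\epsilon\sum_{l=1}^k\mathcal E_lg(k-l)$.

\emph{Step 2: the disagreement.} Put
\[
\gamma_k=\sum_i\frac{\|g_i(k)\|^2}{\ell_i},\qquad\chi_k=\sum_i\ell_i\|e_i(k)\|^2,\qquad D=\operatorname{diag}(\sqrt{\ell_i}).
\]
By Lemma~\ref{transfer}, the Frobenius norm of $\epsilon D\mathcal E(z)D$ on $|z|=\rho$ is at most $53\epsilon\ell\tau/\sigma\le0.53$. Apply Parseval's identity to $\rho^{-k}D^{-1}g(k)$, cut off at time $N$. Since $2^{-1/\tau}<\rho$, the contribution of $e^0$ is bounded. Using $2\cdot0.53^2<0.57$, we obtain
\begin{equation}\label{gain}
\sum_{k<N}\rho^{-2k}\chi_k\le C+0.57\sum_{k<N}\rho^{-2k}\gamma_k,
\end{equation}
with $C$ independent of $N$.

\emph{Step 3: descent.} Let $\tilde f_i(x)=f_i(x)-f_i(x^*)-\nabla f_i(x^*)^T(x-x^*)$, so that $\sum_i\tilde f_i=f-f^*$. The standard inequalities for smooth convex functions \cite[Theorem 2.1.5]{Nes} give
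\begin{align*}
0&\ge\tilde f_i(x_i)+g_i^T(x^*-x_i)+\|g_i\|^2/(2\ell_i),\\
\tilde f_i(\xi)&\le\tilde f_i(x_i)+g_i^T(\xi-x_i)+\ell_i\|e_i\|^2/2 .
\end{align*}
Hence $\sum_ig_i^T(\xi-x^*)\ge f(\xi)-f^*+(\gamma_k-\chi_k)/2$. Also $\|\sum_ig_i\|^2\le\ell\gamma_k$. With $W_k=\|\xi(k)-x^*\|^2$ we get
\begin{equation}\label{desc}
W_{k+1}\le W_k-2\eta[f(\xi(k))-f^*]-0.99\,\eta\gamma_k+\eta\chi_k .
\end{equation}
The first two terms on the right are together at most $\rho^2W_k$. Multiply by $\rho^{-2k}$, sum over $k<N$ and use (\ref{gain}):
\[
\rho^{-2(N-1)}W_N+0.4\,\eta\sum_{k<N}\rho^{-2k}\gamma_k\le W_0+\eta C .
\]
Thus $W_k=O(\rho^{2k})$, and $\sum_k\rho^{-2k}\chi_k<\infty$ by (\ref{gain}). If $\mu>0$, this proves the rate for $x_i$, and the rate for $y_i$ follows from $\epsilon y(k)=x(k+1)-Ax(k)$.

If $\mu=0$, then $\sum_k\chi_k<\infty$, and (\ref{desc}) gives $f(\xi(k))\to f^*$. So the bounded sequence $\xi(k)$ has a cluster point $x'\in X$. The increment $-\eta\sum_i\nabla f_i(x_i(k))$ of $\xi$ does not involve $x^*$. Step 3 therefore also gives
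\[
\|\xi(k+1)-x'\|^2\le\|\xi(k)-x'\|^2+\eta\chi_k .
\]
Hence $\xi(k)\to x'$ and $x_i(k)\to x'$. In both cases Remark~\ref{rest} completes the proof. \hfill$\square$

\begin{theorem}\label{t2}\rm
Under Assumption \ref{a1}, every gain with
\begin{equation}\label{new}
0<\epsilon\le\frac{\sigma}{100\,n\,\tau}
\end{equation}
is admissible, and $\|M^k-M_\infty\|=O\big((1-\epsilon n\,p^Tv)^{k/2}\big)$.
\end{theorem}
{\bf Proof.} Apply Theorem~\ref{t1} to the objectives of Remark~\ref{special}, with $s=1$ and with $Z(0)$ running through a basis. Here $\ell=\mu=n$ and $x^*=\frac1n\sum_i(x_i(0)+y_i(0))$. \hfill$\square$

\begin{remark}\rm
To compare (\ref{new}) with (\ref{old}), suppose that the eigenvalues of $P-\Pi$ have modulus at most $1-\delta$. Newton interpolation of $t^k$ at these eigenvalues, together with $\|P-\Pi-\lambda I\|_\infty\le3$ for $|\lambda|\le1$, gives for $k\ge n$
\[
\|P^k-\Pi\|_\infty\le\sum_{j<n}\binom kj(1-\delta)^{k-j}3^j\le(6/\delta)^n(1-\delta/2)^k .
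\]
Hence $\tau\le6n\delta^{-1}\ln(6/\delta)$, a bound of the type proved in \cite{Jer}. So (\ref{new}) holds whenever $\epsilon\le\sigma\delta/(600n^2\ln(6/\delta))$. Closing the loop by a gain estimate in weighted sequence norms, as in (\ref{gain}), follows \cite{NOS}. The new ingredient is (\ref{row}), without which Lemma~\ref{transfer} would have $\tau^2$ in place of $\tau$.
\end{remark}

We now return to Algorithm I.

\begin{theorem}\label{t3}\rm
Let Assumptions \ref{a1} and \ref{a2} hold. If $\epsilon$ satisfies (\ref{new}), then under Algorithm I all positions converge to one point of $X$ and all velocities converge to zero. If instead $M$ has an eigenvalue of modulus greater than one, then the positions are unbounded for some initial state, whatever the objectives are.
\end{theorem}
{\bf Proof.} Let (\ref{new}) hold and put $\bar z=\frac1n\sum_i(x_i+y_i)$. Then $\bar z(k+1)=\bar z(k)-\frac{\alpha_kT}n\sum_id_i(k)$. By (\ref{closed}) and Theorem~\ref{t2}, there are $C$ and $\rho<1$ such that $\|x_i(k)-\bar z(k)\|$ and $\|w_i(k)-\bar z(k)\|$ are at most
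\[
\beta_k=C\rho^k+C\sum_{l<k}\rho^{k-l}\alpha_l\max_j\|d_j(l)\| .
\]
Since $\alpha_l\|d_j(l)\|\le\alpha_l^{3/4}$, we have $\beta_k\to0$.

Each $f_i$ is coercive. Choose $R_0$ so that $f_i(w)\ge\max_{\|x\|\le2}f_i(x)$ for all $i$ and all $\|w\|\ge R_0$. For such $w$, convexity gives $\nabla f_i(w)^Tw\ge2\|\nabla f_i(w)\|$. Let $k$ be so large that $\beta_k\le1$ and $t_k=\frac{\alpha_kT}n\sum_i\|d_i(k)\|\le1$. If $\|\bar z(k)\|\ge R_0+1$, then $d_i(k)^T\bar z(k)\ge\|d_i(k)\|$, and so
\[
\|\bar z(k+1)\|^2\le\|\bar z(k)\|^2-2t_k+t_k^2\le\|\bar z(k)\|^2 .
\]
Otherwise $\|\bar z(k+1)\|\le R_0+2$. Thus $\bar z$ and the $w_i$ are bounded, and so are the gradients along them.

It follows that $d_i(k)=\nabla f_i(w_i(k))$ for large $k$ and that $\sum_k\beta_k^2<\infty$. For every $x^*\in X$ and large $k$, convexity then gives
\[
\|\bar z(k+1)-x^*\|^2\le\|\bar z(k)-x^*\|^2-\tfrac{2\alpha_kT}n[f(\bar z(k))-f^*]+C'\alpha_k(\alpha_k+\beta_k).
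\]
The last term is summable. Hence $\|\bar z(k)-x^*\|$ converges for every $x^*\in X$, and $\liminf f(\bar z(k))=f^*$. So $\bar z(k)$ has a cluster point in $X$ and converges to it. Remark~\ref{rest} gives the first claim.

For the second claim, let $\omega^TM=z\omega^T$ with $|z|>1$. The forcing in (\ref{closed}) is bounded, so $\|\omega^TZ(k+1)\|\ge|z|\,\|\omega^TZ(k)\|-C$. Thus $Z$ is unbounded when $\|\omega^TZ(0)\|>C/(|z|-1)$. By (\ref{xr}), bounded positions would make $x$ and $y$ bounded. \hfill$\square$

\section{Divergence Analysis}

The following test proves instability for all gains above a threshold at once.

\begin{lemma}\label{trace}\rm
Let $U\subset\mathbf C^n$ be invariant under $A$ and $B$, and suppose that the restrictions $L$ of $I-A$ and $K$ of $I-B$ to $U$ are invertible. If
\[
\re\big[\tr L^{-1}+\tr K^{-1}+\epsilon\tr(L^{-1}K^{-1})\big]<0,
\]
then $M$ has an eigenvalue with real part greater than one.
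\end{lemma}
{\bf Proof.} On the invariant subspace $U\times U$,
\[
(I-M)^{-1}=\begin{bmatrix}L^{-1}+\epsilon L^{-1}K^{-1}&\epsilon L^{-1}K^{-1}\\K^{-1}&K^{-1}\end{bmatrix}.
\]
Its trace is the sum of $1/(1-z)$ over the eigenvalues $z$ of $M$ on $U\times U$. Some term must have negative real part. \hfill$\square$

\medskip
The next two networks consist of six copies of one block, indexed by $c\in\mathbf Z_6$, with a single link from copy $c$ to copy $c+1$. Put $\zeta=e^{\mathrm i\pi/3}$, so that $1/(1-\zeta)=\zeta$. Let $U_\zeta$ be the space of vectors whose part on copy $c$ is $\zeta^{-c}$ times their part on copy $0$. It is invariant under $A$ and $B$. On it they act as on a single copy, with the link closed into that copy and its weight multiplied by $\zeta$.

\begin{theorem}\label{t4}\rm
There is an absolute constant $C$ with the following property. For every $n\ge12$ divisible by six and every $t\ge C$, there is a strongly connected network on $n$ agents with $\sigma\ge1/2$ and $\tau\le t$ on which $M$ has an eigenvalue of modulus greater than one for every $\epsilon\ge C/(nt)$.
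\end{theorem}
{\bf Proof.} Write $n=6(m+1)$ and let $0<\beta\le1/8$. The block is a hub joined in both directions to $m$ leaves, and the links join consecutive hubs. In $A$, each leaf gives weight $1/4$ to its hub. Each hub gives weight $1/(4m)$ to each of its leaves and $\beta$ to the previous hub. In $B$, each leaf sends the fraction $1/4$ to its hub. Each hub sends $1/(4m)$ to each of its leaves and $\beta$ to the next hub. The remaining weights are diagonal, so $\sigma\ge1/2$.

We first bound $\tau$. Merging the leaves of each copy turns $A$, and likewise $B^T$, into a doubly stochastic matrix $Q$ on twelve states. Its diagonal entries are at least $1/2$, and its positive off-diagonal entries are at least $\beta$ and form a connected graph. For real $h$ with zero sum,
\[
\|h\|^2-\|Qh\|^2=\sum_i\sum_{j<l}Q_{ij}Q_{il}(h_j-h_l)^2\ge\frac12\sum_{i,l}Q_{il}(h_i-h_l)^2\ge c\beta\|h\|^2,
\]
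where $c>0$ is absolute. So the merged chain mixes in time $O(1/\beta)$. Once the original chain has visited a hub, it is uniform over the leaves of each copy, and it avoids the hubs for $k$ steps with probability at most $(3/4)^k$. Hence $\tau\le C_1/\beta$ with $C_1$ absolute.

Let $U$ consist of the vectors in $U_\zeta$ that are constant on the leaves of each copy. Use the hub value and the leaf value as coordinates, and put $w=1/(\beta(1-\zeta))=\zeta/\beta$. Then
\[
L=\begin{bmatrix}\frac14+\frac1w&-\frac14\\[2pt]-\frac14&\frac14\end{bmatrix},\qquad
K=\begin{bmatrix}\frac14+\frac1w&-\frac m4\\[2pt]-\frac1{4m}&\frac14\end{bmatrix},
\]
\[
L^{-1}=\begin{bmatrix}w&w\\w&w+4\end{bmatrix},\qquad
K^{-1}=\begin{bmatrix}w&mw\\w/m&w+4\end{bmatrix}.
\]
Since $\re w=1/(2\beta)$ and $\re w^2=-1/(2\beta^2)$,
\begin{align*}
\re[\tr L^{-1}+\tr K^{-1}]&=\frac2\beta+8\le\frac3\beta,\\
\re\tr(L^{-1}K^{-1})&=-\frac{m+2+1/m}{2\beta^2}+\frac4\beta+16<-\frac m{2\beta^2}.
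\end{align*}
Lemma~\ref{trace} applies to every $\epsilon\ge6\beta/m$. As $n\le12m$, it remains to take $\beta=C_1/t$ and $C=72C_1$. \hfill$\square$

\begin{remark}\rm
By Remark~\ref{special}, the stepsize of Theorem~\ref{t1} is also of optimal worst-case order for $\sigma\ge1/2$.

The directed cycle with uniform weights attains the same order. There $\tau=\Theta(n^2)$, so all gains up to a constant times $n^{-3}$ are admissible. With $\nu=(1-e^{2\pi\mathrm i/n})/2$, the matrix $M$ has the eigenvalues $1-\nu-\epsilon/2\pm(\epsilon\nu+\epsilon^2/4)^{1/2}$. For $\epsilon=16n^{-3}$, one of them has squared modulus $1+(\sqrt{32\pi}-\pi^2)n^{-2}+O(n^{-3})$, which exceeds one for large $n$.
\end{remark}

An agent may know only $n$ and a bound on the degrees. The next theorem shows that the worst admissible gain is then of order $\Delta^{-\Theta(n)}$, for the sizes and degrees stated.

\begin{theorem}\label{t5}\rm
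Let $\Delta\ge2$. Consider strongly connected digraphs with uniform weights and with all in-degrees and out-degrees at most $\Delta$.

(i) Every $\epsilon$ with $0<\epsilon\le(2\Delta)^{-n}/(200n)$ is admissible.

(ii) If $n=24m+6$, $m\ge6$ and $\Delta\le m+1$, there is such a digraph on which $M$ has an eigenvalue of modulus greater than one for every $\epsilon\ge2\Delta^{-m}$.
\end{theorem}
{\bf Proof.} (i) All entries of $P^{n-1}$ are at least $(2\Delta)^{1-n}$. Hence $\|P^{(n-1)j}-\Pi\|_\infty\le2(1-n(2\Delta)^{1-n})^j$, which gives $\tau\le(2\Delta)^n$. Apply Theorem~\ref{t2}.

(ii) Take a hub $o$ and nodes $s_1,\dots,s_m,t_1,\dots,t_m$, with the edges
\[
o\to s_1\to\dots\to s_m,\qquad t_m\to\dots\to t_1\to o,\qquad s_j\to t_j,\dots,t_{j+\Delta-2},
\]
where the indices in the last family are read modulo $m$. Attach to the same hub a second set of nodes $s'_j,t'_j$, with the same edges reversed. This is the block, and it has $N=4m+1$ nodes. The link goes from $s_m$ in copy $c$ to $s'_m$ in copy $c+1$. The resulting digraph is strongly connected and its degrees are at most $\Delta$.

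Let $A_\circ$ and $B_\circ$ be the submatrices of $A$ and $B$ on one copy, and put $G=(I-A_\circ)^{-1}$ and $H=(I-B_\circ^T)^{-1}$. Thus $H_{ij}$ is the expected time that the lazy forward walk from $i$ spends at $j$ before leaving the copy. The matrix $G$ has the same meaning for the backward walk. Put $\phi_j=G_{s_m,j}$ and $\psi_j=H_{s'_m,j}$.

Every stay of the forward walk at a node has mean length $2$. An excursion from $o$ leaves the copy with probability $\frac12\Delta^{-m}$, so $H_{oo}=\Theta$, where $\Theta=4\Delta^m$. The block without $o$ is acyclic, so each other node is entered at most once before the next visit to $o$. Hence $H_{oj}\le\Theta$ and $H_{ij}\le H_{oj}+2$. From $s'_m$ the walk reaches $o$ surely, so $\psi_j\ge H_{oj}$ and $\psi_o=\Theta$. Altogether,
\begin{equation}\label{green}
|H_{ij}-\psi_j/2|\le\psi_j/2+2,\qquad0\le\psi_j\le\Theta+2,\qquad\psi_o=\Theta .
\end{equation}
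Reversing the edges exchanges primed and unprimed nodes, so (\ref{green}) also holds for $G$ and $\phi$.

Take $U=U_\zeta$, and let $\mathbf e_j$ denote a coordinate vector. The only weight missing from the rows of $A_\circ$ is that of the link. Therefore $L=(I-A_\circ)(I-\zeta\one\mathbf e_{s_m}^T)$ and $L^{-1}=(I+\zeta^2\one\mathbf e_{s_m}^T)G$. The same argument applies to $K^T$, and we get
\[
(L^{-1})_{ij}=G_{ij}+\zeta^2\phi_j,\qquad(K^{-1})_{ji}=H_{ij}+\zeta^2\psi_j,\qquad\zeta^2=-\tfrac12+\tfrac{\sqrt3}2\mathrm i .
\]
Since $m\ge6$, we have $\Theta\ge10N$. By (\ref{green}),
\[
\re[\tr L^{-1}+\tr K^{-1}]\le N(\Theta+6)<2N\Theta,
\]
and
\begin{align*}
\re\tr(L^{-1}K^{-1})&=\sum_{i,j}\Big[(G_{ij}-\tfrac12\phi_j)(H_{ij}-\tfrac12\psi_j)-\tfrac34\phi_j\psi_j\Big]\\
&\le N\sum_j\Big[\phi_j+\psi_j+4-\tfrac12\phi_j\psi_j\Big]\\
&\le N\Big[N(2\Theta+8)-\tfrac12\Theta^2\Big]\le-\tfrac14N\Theta^2 .
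\end{align*}
Lemma~\ref{trace} applies to every $\epsilon\ge8/\Theta=2\Delta^{-m}$. \hfill$\square$

\begin{remark}\rm
Besides asking that $\epsilon$ be small enough, \cite{Mo} imposes a local inequality that reads $\epsilon<\min_ia_{ii}$ in our scaling. On the networks above it holds for every $\epsilon<1/2$. By Theorem~\ref{t3}, it cannot replace the smallness assumption.
\end{remark}

Finally, we show that the network must be fixed in Theorem~\ref{t2}.

\begin{theorem}\label{t6}\rm
For every sufficiently small $\epsilon>0$, there are pairs $(A_0,B_0)$ and $(A_1,B_1)$ of positive $3\times3$ weight matrices with the following properties.

(i) All diagonal entries, all entries in the first columns of $A_0A_1$ and $A_1A_0$, and all entries in the second rows of $B_0B_1$ and $B_1B_0$ are at least $1/3$. In particular, the alternating products mix at a rate independent of $\epsilon$.

(ii) The iteration $Z(k+1)=MZ(k)$, with the two pairs used alternately, has an exponentially growing solution.
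\end{theorem}
{\bf Proof.} Start with
\[
A_0=\tfrac12\begin{bmatrix}2&0&0\\1&1&0\\0&1&1\end{bmatrix},\qquad
A_1=\tfrac12\begin{bmatrix}2&0&0\\1&1&0\\1&0&1\end{bmatrix},
\]
\[
B_0=\tfrac12\begin{bmatrix}1&0&0\\1&2&1\\0&0&1\end{bmatrix},\qquad
B_1=\tfrac12\begin{bmatrix}1&0&1\\1&2&0\\0&0&1\end{bmatrix}.
\]
The entries named in (i) are at least $1/2$. The two-step map fixes $\binom\one0$ and preserves the complementary hyperplane $\one^T(x+y)=0$. Both $A_1A_0$ and $B_1B_0$ have the eigenvalues $1,\frac14,\frac14$. So at $\epsilon=0$ the eigenvalue $1$ is simple on this hyperplane, with eigenvector $x=-\one/3$, $y=(0,1,0)^T$.

For small $\epsilon$ it continues to a real analytic eigenvalue $\lambda$ with an analytic eigenvector $Z(0)$. Along the corresponding solution, $y_1$ and $y_3$ are $O(\epsilon)$, and the first rows of $A_0,A_1$ give
\begin{equation}\label{floq}
(\lambda-1)\big(-\tfrac13+O(\epsilon)\big)=x_1(2)-x_1(0)=\epsilon\,[y_1(0)+y_1(1)].
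\end{equation}
Thus, up to errors $O(\epsilon^2)$, the solution has period two and $x_1$ is constant. All equalities in the next paragraph hold up to such errors.

The second rows of $A_0,A_1$ give $x_2-x_1=2\epsilon$. The third rows then give $x_3-x_1=2\epsilon/3$ at time $0$ and $4\epsilon/3$ at time $1$. Hence $y_3(1)=y_3(0)/2-2\epsilon/3$ and $y_3(0)=y_3(1)/2+2\epsilon/3$, so $y_3(1)=-4\epsilon/9$. Finally, $y_1(1)=y_1(0)/2$ and $y_1(0)=[y_1(1)+y_3(1)]/2$, so $y_1(0)+y_1(1)=-4\epsilon/9$.

By (\ref{floq}), $\lambda=1+\frac43\epsilon^2+O(\epsilon^3)>1$. For each such $\epsilon$, replace the four matrices by convex combinations with $\one\one^T/3$ that are close enough to the originals. They become positive, (i) holds, and an eigenvalue of modulus greater than one persists. \hfill$\square$

\begin{remark}\rm
The edge weights in Theorem~\ref{t6} are not bounded below uniformly in $\epsilon$. So there is no conflict with \cite{SXK}, where such a bound is assumed, or with \cite{CI14}, where a nonlinear surplus rule is used.
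\end{remark}

\section{Conclusions}

On fixed strongly connected networks with diagonal weights at least $1/2$, the worst-case order of the admissible surplus gain is $1/(n\tau)$. For smooth convex objectives whose sum has a minimizer, the corresponding order of the tracking stepsize is $1/(\tau\sum_i\ell_i)$. The first bound gives an explicit gain for second-order agents without bounded gradients. With uniform weights, a rule based on size and degree alone must be exponentially conservative, and under switching the mixing rate no longer determines an admissible gain. The bounds are sharp over classes of networks, and an individual network may tolerate a much larger gain. The best constant and the best dependence on $\sigma$ remain open.

\end{document}
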